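\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Local versus global strong convexity\\ in finite-dimensional normed spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Hilbert space, a closed, connected and locally $r$-convex set is $r$-convex. We study this principle for other norms on $\R^n$, $n\ge3$. If the unit sphere is of class $C^2$ with radii of curvature in $[a,b]$, $0<a<b$, then such a set is $(b/a)r$-convex, and the factor $b/a$ is optimal in this class of norms. For certain smooth, strictly convex norms arbitrarily close to the Euclidean one, no finite factor suffices. For $C^2$ unit spheres of positive curvature, the principle holds without loss exactly when the unit ball is a generating set. In $\ell_p^n$ it holds only for $p=2$.
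\end{abstract}

\section{Introduction}

By the theorem of Tietze and Nakajima, a closed, connected and locally convex set is convex \cite[Theorem 4.4]{V}. Mayer \cite{M} studied a stronger kind of convexity, based on lenses instead of segments, and Weber and Rei\ss ig \cite{WR} gave several local characterizations of it in Hilbert space. The present paper shows how much is lost when the norm does not come from an inner product.

Throughout, $\R^n$, $n\ge2$, carries the Euclidean inner product $\ip{\cdot}{\cdot}$, with norm $|\cdot|$, closed unit ball $B$ and unit sphere $S$. A second norm $\|\cdot\|$ has closed unit ball $K$. For a convex body $C$, the \emph{lens} $L_C(x,y)$ is the intersection of the translates of $C$ that contain $x$ and $y$. It equals $\R^n$ if there is no such translate.

\begin{definition}
Let $r>0$. A set $\Omega\subseteq\R^n$ is \emph{$r$-convex} if $L_{rK}(x,y)\subseteq\Omega$ for all $x,y\in\Omega$, and \emph{strongly convex} if this holds for some $r$. It is \emph{locally $r$-convex} if each of its points has a neighborhood $U$ for which $U\cap\Omega$ is $r$-convex. We add the word \emph{Euclidean} when $B$ is used in place of $K$.
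\end{definition}

Our starting point is the following result \cite[Theorem 1.1]{WR}, which Weber and Rei\ss ig trace back to Mayer.

\begin{theorem}\label{t:mayer}
In a real Hilbert space, every closed, connected and locally $r$-convex set is $r$-convex.
\end{theorem}

We say that \emph{Mayer's theorem holds for $K$} if the same is true in $(\R^n,\|\cdot\|)$. By scaling, the value of $r$ does not matter.

There are further tests for $r$-convexity in Hilbert space. Balashov and Repov\v{s} \cite[Lemma 3.2]{BR} use the lenses of all sufficiently close pairs. Weber and Rei\ss ig use locally supporting balls, a pointwise modulus of convexity, and lenses whose lengths belong to a null sequence \cite[Theorems 1.2 and 2.2, Proposition 2.3]{WR}. They observe that the counterpart of the last test for ordinary convexity is valid in every Banach space. It is natural to ask whether the tests for strong convexity extend as well, possibly with a larger radius in the conclusion.

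Earlier work on general norms compares \emph{global} notions. A convex body is \emph{generating} if every non-empty intersection of its translates is a Minkowski summand of it \cite{BP}. Euclidean balls and planar bodies are generating. Ivanov \cite{I} gave a criterion for smooth bodies, which yields symmetric examples other than ellipsoids; see also \cite{HK}. L\'angi, Nasz\'odi and Talata \cite[Section 3]{LNT} showed that, from dimension three on, a closed set containing all its lenses need not be an intersection of translates. In optimal transport, a local-to-global principle for $c$-convex functions follows from the weak Ma--Trudinger--Wang condition \cite{L,LT}.

We show that Mayer's theorem fails for many norms in dimension at least three, and we find the exact worst-case loss of radius under two-sided curvature bounds. We know of no earlier lower bound for this loss. The examples exclude every characterization of $r$-convexity among closed convex sets by conditions that depend only on the germs of the set at its points. Indeed, a closed, locally $r$-convex set has the same germs as closed $r$-convex sets. So in these spaces no pointwise modulus can do what that of \cite[Theorem 2.2]{WR} does in Hilbert space.

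\section{The main results}

The support function of a compact convex set $C$ is denoted by $h_C$.

\begin{definition}
A convex body $C$ is \emph{regular} if $h_C$ is of class $C^2$ off the origin and its Hessian $H_C(f)$ is positive definite on $f^\perp$ for all $f\neq0$. Equivalently, $\partial C$ is of class $C^2$ and has positive curvature \cite[Section 2.5]{S}. The eigenvalues of $H_C(f)$ on $f^\perp$, $f\in S$, are the \emph{radii of curvature} of $C$. For $e\perp f$ we put
\[
q_C(f,e)=\ip{H_C(f)^{-1}e}{e}\quad(f\ne0),\qquad q_C(0,e)=0,
\]
where the inverse is taken on $f^\perp$.
\end{definition}

Thus $q_C$ is positively homogeneous of degree one in $f$. For unit vectors, it is the normal curvature in direction $e$ at the point with outer normal $f$.

\begin{theorem}\label{t:sharp}
Let $n\ge3$ and $0<a<b$.
\begin{enumerate}
\item If $K$ is regular with radii of curvature in $[a,b]$, then every closed, connected and locally $r$-convex set is $(b/a)r$-convex.
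\item For every $\rho\in(0,b/a)$ there are such a unit ball $K$, with boundary of class $C^\infty$, and a convex body $\Omega$ which is locally $1$-convex but not $\rho$-convex. Near each of its points, $\Omega$ even coincides with an intersection of finitely many translates of $K$.
\end{enumerate}
\end{theorem}

Part (i) is a quick consequence of Theorem \ref{t:mayer}; the substance is the lower bound (ii). The interior of $\Omega$ is not $\rho$-convex either, so the test by locally supporting balls \cite[Theorem 1.2]{WR} loses at least the same factor. Without curvature bounds the loss can be infinite.

\begin{theorem}\label{t:total}
Let $n\ge3$ and $\eta>0$, let $(v_j)_{j\ge1}$ be dense in $S$, and define $K$ by
\begin{equation}\label{e:norm}
h_K(f)=|f|+\eta\sum_{j=1}^\infty2^{-j}\big(\ip{f}{v_j}^2+16^{-j}|f|^2\big)^{1/2}.
\end{equation}
Then $K$ is smooth and strictly convex, and $B\subseteq K\subseteq(1+2\eta)B$. For all $r,R>0$ there is $\eps>0$ such that
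\[
L_{rK}(x,y)\subseteq L_{RB}(x,y)\qquad\text{whenever }|x-y|<\eps .
\]
In particular, all Euclidean balls and all solid paraboloids are locally $r$-convex for every $r>0$.
\end{theorem}

A paraboloid is not strongly convex, because an $R$-convex set other than $\R^n$ has $\|\cdot\|$-diameter at most $2R$. The next result identifies the regular norms for which nothing is lost.

\begin{theorem}\label{t:char}
For a regular unit ball $K$, the following are equivalent.
\begin{enumerate}
\item Mayer's theorem holds for $K$.
\item Every regular, locally $1$-convex body is $1$-convex.
\item For every $e\in S$, the function $q_K(\cdot,e)$ is convex on $e^\perp$.
\item $K$ is generating.
\end{enumerate}
\end{theorem}

The main point is the implication (ii) $\Rightarrow$ (iii). We claim no novelty for a curvature test for generating sets as such, in view of \cite{I}. Condition (iii) is the counterpart of the Ma--Trudinger--Wang condition in the form \cite[inequality (2)]{LT}.

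The unit ball of $\ell_p^n$, $p\ne2$, is not regular and needs a separate argument.

\begin{theorem}\label{t:lp}
Let $n\ge3$ and $1\le p\le\infty$, $p\neq2$. Then $\ell_p^n$ contains a compact convex set which is locally $1$-convex but not $1$-convex.
\end{theorem}

By the Lebesgue number lemma, a compact, locally $1$-convex set contains $L_K(x,y)$ for all sufficiently close pairs of its points. Hence the compact examples above also show that \cite[Lemma 3.2]{BR} and \cite[Proposition 2.3]{WR} do not extend to the respective spaces.

\section{Preliminaries}

A vector $f\ne0$ is \emph{normal} to a convex set $A$ at $z\in A$ if $z$ maximizes $\ip f\cdot$ on $A$. For a strictly convex body $C$, the maximizer $k_C(f)=\nabla h_C(f)$ is unique and continuous in $f$, and we write
\[
C_f=C-k_C(f).
\]
For $C=K$ we omit the index in $h$, $k$, $H$ and $q$.

A non-empty compact convex set $A$ is a \emph{summand} of $C$ if $C=A+A'$ for some compact convex $A'$, that is, if $h_C-h_A$ is convex. Then $A=\bigcap_{c\in A'}(C-c)$, and therefore
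\begin{equation}\label{e:mono}
L_C(x,y)\subseteq L_A(x,y)
\end{equation}
when $A$ is a body; see \cite[Theorem 2]{LNT}. If moreover $C$ is strictly convex and $f$ is normal to $A$ at $z$, then $k_C(f)-z\in A'$, so
\begin{equation}\label{e:supp}
A\subseteq z+C_f .
\end{equation}

By \eqref{e:mono}, closed balls of radius at most $r$ are $r$-convex. Using them as neighborhoods, we see that $\Omega$ is locally $r$-convex as soon as each of its points has a neighborhood $U$ with $L_{rK}(x,y)\subseteq\Omega$ for all $x,y\in U\cap\Omega$. For the same reason, a set is locally $1$-convex if it coincides near each of its points with an intersection of translates of $K$.

A regular body $C$ has its radii of curvature in $[a,b]$ if and only if $aB$ is a summand of $C$ and $C$ is a summand of $bB$. In that case \eqref{e:supp} gives, for $f\in S$,
\begin{equation}\label{e:pinch}
\{w: |w|^2+2a\ip fw\le0\}\ \subseteq\ C_f\ \subseteq\ \{w:|w|^2+2b\ip fw\le0\}.
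\end{equation}
We shall use two further descriptions of $q_C$. First,
\begin{equation}\label{e:max}
q_C(f,e)=\max_{\xi\perp f}\big(2\ip\xi e-\ip{H_C(f)\xi}{\xi}\big).
\end{equation}
Second, the gauge $F$ of $C$ with respect to an interior point is convex and of class $C^2$ near $\partial C$, and
\begin{equation}\label{e:gauge}
D^2F(c)(e,e)=q_C(\nabla F(c),e)\qquad(c\in\partial C,\ e\perp\nabla F(c)).
\end{equation}

The following two lemmas deal with long and with short lenses, respectively.

\begin{lemma}\label{l:long}
Let $K$ be strictly convex, let $a,b>0$, and let $f,f_+,f_-\in S$ satisfy $f_++f_-=2(a/b)f$. Suppose that, for $C=K$, the first inclusion in \eqref{e:pinch} holds at $f$ and the second holds at $f_+$ and $f_-$. Then $k(f)\in L_K(k(f_+),k(f_-))$.
\end{lemma}

\begin{proof}
If $K-w$ contains both points $k(f_\pm)$, then $|w|^2+2b\ip{f_\pm}w\le0$. The mean of these inequalities is $|w|^2+2a\ip fw\le0$. Hence $w\in K_f$, that is, $k(f)\in K-w$.
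\end{proof}

\begin{definition}
For a regular body $C$ and $f\perp e$, $e\neq0$, let
\[
\hat q_C(f,e)=\inf\Big\{\sum_iq_C(f_i,e):\ f=\sum_if_i,\ f_i\in e^\perp\Big\},
\]
where the sums are finite.
\end{definition}

The function $\hat q_C(\cdot,e)$ is the largest sublinear minorant of $q_C(\cdot,e)$. The two agree exactly when the latter is convex. Moreover, $\hat q_C$ is upper semicontinuous on the set of orthogonal pairs of non-zero vectors, since a decomposition of $f$ can be carried to nearby pairs by a small rotation and a scaling.

\begin{lemma}\label{l:short}
Let $C$ and $D$ be regular bodies with $\hat q_C(f,e)<q_D(f,e)$ for all orthonormal $f,e$. Then there is $\eps>0$ such that $L_C(x,y)\subseteq D$ for all $x,y\in D$ with $|x-y|<\eps$.
\end{lemma}

\begin{proof}
Otherwise there are $x_m,y_m\in D$ and $p_m\in L_C(x_m,y_m)\setminus D$ with $\eps_m:=|x_m-y_m|/2\to0$. Since $L_C(x,x)=\{x\}$, we have $\eps_m>0$. We may assume that $x_m\to z$ and $e_m:=(y_m-x_m)/(2\eps_m)\to e$. Write
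\[
p_m=\tfrac12(x_m+y_m)+\tau_me_m+w_m,\qquad w_m\perp e_m .
\]
For large $m$, the ball $\eps_mB$ is a summand of $C$, so \eqref{e:mono} gives $\tau_m^2+|w_m|^2\le\eps_m^2$. Thus $p_m\to z$ and $z\in\partial D$. Also $|\tau_m|<\eps_m$, because $p_m\ne x_m,y_m$. Put
\[
\sigma_m=(\eps_m^2-\tau_m^2)/2,\qquad u_m=w_m/\sigma_m .
\]

Fix a unit vector $g\perp e$ and choose unit vectors $g_m'\perp e_m$ tending to $g$. For $0\le t\le\eps_m$, the line $k_C(g_m')-tg_m'+\R e_m$ meets $C$ in a chord whose length is continuous in $t$. The length is $0$ at $t=0$ and at least $2\eps_m$ at $t=\eps_m$, by \eqref{e:pinch}. So there are points $c_m\to k_C(g)$ with $c_m\pm\eps_me_m\in\partial C$. By the definition of the lens, $c_m+\tau_me_m+w_m\in C$. For the gauge $F$ of $C$, convexity and the error formula for linear interpolation yield
\[
\ip{\nabla F(c_m+\tau_me_m)}{w_m}\le1-F(c_m+\tau_me_m)=\sigma_m\big(D^2F(k_C(g))(e,e)+o(1)\big).
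\]
By \eqref{e:gauge}, there are thus vectors $g_m\to g$ with
\begin{equation}\label{e:um}
\ip{g_m}{u_m}\le q_C(g,e)+o(1).
\end{equation}
If $|u_m|\to\infty$ along a subsequence, then \eqref{e:um} fails for a cluster point $g$ of $u_m/|u_m|$ along that subsequence. So we may assume $u_m\to u$. Then $\ip gu\le q_C(g,e)$ for all $g\perp e$, and hence $\ip gu\le\hat q_C(g,e)$ for all $g\perp e$.

Let $G$ be a gauge of $D$ and $f=\nabla G(z)$. Let $\ell_m\le1$ be the value at $p_m-w_m$ of the linear interpolant of $G$ between $x_m$ and $y_m$. Then
\begin{equation}\label{e:out}
0<\frac{G(p_m)-1}{\sigma_m}=-\frac{1-\ell_m}{\sigma_m}+\ip fu-D^2G(z)(e,e)+o(1).
\end{equation}
If $f\perp e$, the right-hand side is at most $\hat q_C(f,e)-q_D(f,e)+o(1)$, a contradiction. Otherwise $|G(x_m)-G(y_m)|\ge c\,\eps_m$ for some $c>0$ and all large $m$. Both interpolation weights are at least $(\eps_m-|\tau_m|)/(2\eps_m)$, so
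\[
1-\ell_m\ge c\,(\eps_m-|\tau_m|)/2\ge c\,\sigma_m/(2\eps_m).
\]
This contradicts \eqref{e:out} again.
\end{proof}

\section{The theorem of Mayer for generating unit balls}

This section contains the positive part of Theorem \ref{t:char}. We begin with a form of Blaschke's rolling theorem. As in \cite[Lemma 3.2]{BR}, the proof works with a difference of support functions.

\begin{lemma}\label{l:roll}
Let $C$ be a strictly convex body, and let $A$ be non-empty, compact and convex. Suppose that whenever $f$ is normal to $A$ at $z$, all points of $A$ near $z$ lie in $z+C_f$. Then $A$ is a summand of $C$.
\end{lemma}

\begin{proof}
Since $\ip f\cdot<0$ on $C_f\setminus\{0\}$, each $f\ne0$ has a unique maximizer $z(f)$ on $A$. Hence $z(\cdot)$ is continuous, and $g=h_C-h_A$ is of class $C^1$ off the origin, with gradient $k_C-z$. For $f'$ near $f$ we have $z(f')\in z(f)+C_f$. Taking the inner product with $f'$ gives
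\[
g(f')\ge\ip{f'}{\nabla g(f)}=g(f)+\ip{f'-f}{\nabla g(f)}.
\]
Suppose that $g$ exceeds its linear interpolant somewhere on a segment that misses the origin. Consider the last point of the segment at which the excess is maximal. The derivative of the excess vanishes there, so the above inequality makes this point a local minimum as well, which is impossible. Thus $g$ is convex on such segments, and on all segments by continuity.
\end{proof}

\begin{prop}\label{p:suff}
Mayer's theorem holds for every strictly convex, generating unit ball $K$.
\end{prop}

\begin{proof}
Let $\Omega\ne\emptyset,\R^n$ be closed, connected and locally $1$-convex. It is convex by the theorem of Tietze and Nakajima. Consider a non-empty set $A=\Omega\cap(c+K)$, and let $f$ be normal to $A$ at $z$. For $v\in A$ near $z$ we have $L_K(z,v)\subseteq A$, so $f$ is normal to this lens at $z$. The lens is a summand of $K$, and \eqref{e:supp} gives $v\in z+K_f$. By Lemma \ref{l:roll}, $A$ is a summand of $K$, and hence $1$-convex.

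It remains to show that $\Omega$ lies in a translate of $K$. Let $f$ be normal to $\Omega$ at some $z\in\partial\Omega$. Every $v\in\Omega$ with $\|v-z\|\le2$ lies together with $z$ in one of the sets $A$, so $v\in z+K_f$ by \eqref{e:supp}. Suppose that $W=\{v\in\Omega:\|v-z\|>2\}$ is non-empty. The only point of $z+K_f$ at distance $2$ from $z$ is $z'=z-2k(f)$. Hence $z'\in\Omega$, and $W$ lies on the line through $z$ and $z'$. But then $\Omega$ contains $L_K(z,z')=z+K_f$. So the convex set $\Omega$ has interior points, and so does its relatively open subset $W$, a contradiction.
\end{proof}

\begin{lemma}\label{l:gen}
If $K$ is regular and $\hat q_K=q_K$, then $K$ is generating.
\end{lemma}

\begin{proof}
Let $A$ be a finite intersection of translates of $K$ with non-empty interior, and let $f$ be normal to $A$ at $z$. Then $f=\sum_ig_i$, where each $g_i$ is normal at $z$ to one of the translates. In particular, $A-z\subseteq K_{g_i}$.

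Fix $R>1$, and suppose that there are $v_m\in(A-z)\setminus(RK)_f$ with $v_m\to0$. We may assume $v_m/|v_m|\to e$. Then $\ip{g_i}e\le0\le\ip fe$, so all these numbers vanish. Taylor's formula and \eqref{e:gauge} give
\[
\limsup_m\frac{\ip{g_i}{v_m}}{|v_m|^2}\le-\frac{q(g_i,e)}2,\qquad
\liminf_m\frac{\ip f{v_m}}{|v_m|^2}\ge-\frac{q(f,e)}{2R}.
\]
Therefore $\hat q(f,e)\le\sum_iq(g_i,e)\le q(f,e)/R$, contrary to the hypothesis. By Lemma \ref{l:roll}, $Rh-h_A$ is convex. Letting $R\to1$, we see that $A$ is a summand of $K$.

An arbitrary non-empty intersection of translates is a singleton or has interior points, since with $x$ and $y$ it contains $L_{bB}(x,y)$ for large $b$. In the second case it is the limit of a decreasing sequence of finite intersections. Convexity of $h-h_A$ passes to the limit.
\end{proof}

\section{Proof of the main results}

The set in Theorem \ref{t:sharp}\,(ii) will be a short, thin intersection of Euclidean balls of radius $b$. Its faces are much smaller than its length, and their normals point in well separated directions. This allows us to copy all the faces onto a unit ball that otherwise behaves like a Euclidean ball of radius close to $a$.

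\begin{proof}[Proof of Theorem \ref{t:sharp}]
(i) Let $r=1$. The body $K$ is a summand of $bB$, which is a summand of $(b/a)K$. By \eqref{e:mono},
\[
L_{(b/a)K}(x,y)\subseteq L_{bB}(x,y)\subseteq L_K(x,y).
\]
So a locally $1$-convex set is locally $b$-convex in the Euclidean sense. If it is closed and connected, it is Euclidean $b$-convex by Theorem \ref{t:mayer}, and hence $(b/a)$-convex.

(ii) By scaling we may assume $b=1$. As $\rho a<1$, we can fix $s\in(0,1)$ and $\lambda\in(1,2)$ such that $a'=a+(1-a)s$ satisfies $\rho a'\lambda<1$. Put $M=5/\sqrt{\lambda-1}$ and fix $\gamma\in(0,1/2)$ with
\begin{equation}\label{e:gamma}
\frac\lambda2+2\gamma^2<\frac1{2\rho a'}-\frac{9\rho M^2\gamma^2}{s}.
\end{equation}
Let $S'$ be the unit sphere of $\R^{n-1}$. Choose finitely many pairs $(\xi_j,\omega_j)\in[-2,2]\times S'$ such that every pair in this product is within $\gamma$ of one of them in both components. Since $n\ge3$, we can arrange that the vectors $\pm\omega_j$ are all distinct. The last parameter is $d>0$, which is taken sufficiently small in terms of all previous choices. Put $\sigma=M\gamma d$.

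\smallskip
\textsf{Step 1: the set $\Omega$.} Define $\psi_j$, $\alpha_j$ and $\beta_j$ by
\[
\psi_j(\xi)=\tfrac\lambda2(1-\xi^2)+\tfrac{\lambda-1}2(\xi-\xi_j)^2=-\tfrac12\xi^2-\alpha_j\xi+\beta_j .
\]
Let $\nu_j=(1-d^2\alpha_j^2-2d^2\beta_j)^{1/2}$ and $c_j=-(d\alpha_j,\nu_j\omega_j)\in\R\times\R^{n-1}$, and put
\[
\Omega=\bigcap_j(c_j+B),\qquad F_j=\Omega\cap(c_j+S).
\]
A point $(d\xi,d^2\zeta)\in\R\times\R^{n-1}$ lies in $c_j+B$ if and only if
\begin{equation}\label{e:ball}
\nu_j\ip{\omega_j}\zeta+\tfrac12d^2|\zeta|^2\le\psi_j(\xi),
\end{equation}
with equality on $c_j+S$. So $\Omega$ contains $x_\pm=(\pm d,0)$, and $0$ is an interior point.

Let $(d\xi,d^2\zeta)\in\Omega$ and $|\xi|\le2$. Choose $j$ with $|\xi-\xi_j|\le\gamma$ and $\ip{\omega_j}\zeta\ge(1-\gamma^2/2)|\zeta|$. Since $\nu_j\to1$ as $d\to0$, \eqref{e:ball} gives
\[
(1-\gamma^2)|\zeta|\le\tfrac\lambda2(1-\xi^2)+\tfrac{\lambda-1}2\gamma^2 .
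\]
This excludes $|\xi|=2$, so $|\xi|<2$ throughout the convex set $\Omega$. It also shows that
\begin{equation}\label{e:thin}
|\zeta|\le\tfrac32\qquad\text{and}\qquad|\zeta|\le\tfrac\lambda2(1-\xi^2)+2\gamma^2\qquad\text{on }\Omega .
\end{equation}
On any face $F_j$, equality in \eqref{e:ball} together with \eqref{e:thin} yields $\frac{\lambda-1}2(\xi-\xi_j)^2\le3\gamma^2$. Hence the Euclidean diameter of $F_j$ is at most
\[
2d\gamma\sqrt{6/(\lambda-1)}+3d^2\le\sigma .
\]
From now on we consider only indices with $F_j\ne\emptyset$, and we pick $g_j\in F_j-c_j\subseteq S$. Then $F_j-c_j$ lies within distance $\sigma$ of $g_j$, and $g_j=(0,\omega_j)+O(d)$.

\smallskip
\textsf{Step 2: the norm.} Put $m=\sqrt{1-9\sigma^2}$, $m'=\sqrt{s^2-9\sigma^2}$ and $t=m-m'>0$. Let $g$ range over the vectors $\pm g_j$, and define
\[
Z=sB\cap\bigcap_g(B-tg),\qquad Q_g=\{p\in sB:\ip pg\ge m'\}.
\]
The caps $Q_g$ lie within $O(d)$ of the distinct points $\pm s(0,\omega_j)$, so they are pairwise disjoint. From $1-s^2=t(m+m')$ one checks that
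\[
sB\setminus(B-tg)\subseteq\{p\in sB:\ip pg>m'\},\qquad u-tg\in Q_g\quad\text{for }u\in S,\ \ip ug\ge m .
\]
It follows that $m'B\subseteq Z\subseteq sB$ and that these points $u-tg$ belong to $Z$. Consequently,
\[
h_Z(u)=1-t\ip{g_j}u\qquad\text{for }u\in S,\ |u-g_j|\le3\sigma .
\]
The symmetric body $Z$ is an intersection of translates of the generating set $B$, so $|\cdot|-h_Z$ is convex.

Let $\tilde h(f)$ be the average of $h_Z(Tf)$ over $T\in SO(n)$, with respect to a smooth probability density supported where $T-I$ has operator norm at most $\sigma$. Then $\tilde h$ is even and of class $C^\infty$ off the origin. Both $\tilde h$ and $|\cdot|-\tilde h$ are convex, and $m'\le\tilde h\le s$ on $S$. Moreover, $\tilde h-|\cdot|$ is linear on the cone over $V_j=\{u\in S:|u-g_j|<2\sigma\}$. Define $K$ by
\[
h=a|\cdot|+(1-a)\tilde h .
\]
Then $K$ is symmetric and regular, has boundary of class $C^\infty$, and has radii of curvature in $[a,1]$. As $s-m'\le9\sigma^2/s$,
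\begin{equation}\label{e:round}
(a'-9\sigma^2/s)B\subseteq K\subseteq a'B .
\end{equation}

On $V_j$, the difference $k(u)-u$ is constant. Since $k$ is a homeomorphism from $S$ onto $\partial K$ and $F_j-c_j\subseteq V_j$, some translate of $K$ coincides with $c_j+B$ near every point of $F_j$. Near $p\in\partial\Omega$, the set $\Omega$ coincides with the intersection of the balls $c_j+B$ for which $p\in F_j$, and hence with a finite intersection of translates of $K$. Near an interior point $p$, it coincides with $p+K$.

\smallskip
\textsf{Step 3: $\Omega$ is not $\rho$-convex.} Let $x_\pm\in c+\rho K$. By \eqref{e:round} and the parallelogram law, $|c|^2+d^2\le(\rho a')^2$, so $|c|\le\rho a'-d^2/(2\rho a')$. By \eqref{e:round} again, $c+\rho K$ contains the Euclidean ball about $0$ of radius
\[
d^2\Big(\frac1{2\rho a'}-\frac{9\rho M^2\gamma^2}s\Big).
\]
Therefore $L_{\rho K}(x_+,x_-)$ contains this ball. The set $\Omega$ does not, by \eqref{e:gamma} and \eqref{e:thin} with $\xi=0$. Since \eqref{e:gamma} is strict, the argument also applies to the interior points $\theta x_\pm$ with $\theta<1$ close to $1$.
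\end{proof}

\begin{proof}[Proof of Theorem \ref{t:total}]
The inclusions are clear from \eqref{e:norm}. The series of gradients converges uniformly, so $h$ is of class $C^1$ off the origin and $K$ is strictly convex. It is smooth because $B$ is a summand of it.

Let $C$ be the body whose support function is obtained by stopping the series at $j=m$. It is a regular summand of $K$. If $j\le m$ and $f\in S$ is orthogonal to $v_j$, then differentiating the $j$-th term shows that $H_C(f)\ge I+\eta2^jv_jv_j^{\top}$ on $f^\perp$. By inversion and homogeneity,
\begin{equation}\label{e:flat}
q_C(f,e)\le|f|\Big(1-\ip e{v_j}^2+\frac1{1+\eta2^j}\Big)\qquad(e\in S,\ f\perp e,\ f\perp v_j).
\end{equation}
Let $\alpha\in(0,1)$. Choose $l$ with $(1+\eta2^l)^{-1}\le\alpha^2$, and then $m$ such that every point of $S$ is within $\alpha/10$ of one of $v_l,\dots,v_m$. Let $\mu<\infty$ be the supremum of $\hat q_C$ over orthonormal pairs. We claim that $\mu\le3\alpha^2$.

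Let $f,e$ be orthonormal. As $n\ge3$, there is a unit vector $g$ orthogonal to both. Choose $j\in[l,m]$ such that $v_j$ is within $\alpha/10$ of $\sqrt{1-\alpha^2}\,e+\alpha g$. The projection $v$ of $v_j$ onto $e^\perp$ satisfies $|v-\alpha g|\le\alpha/10$. Hence $0.9\alpha\le|v|\le1.1\alpha$ and $|\ip fv|\le|v|/9$. Write $f=f'+f''$ with $f'\perp v$ and $f''\in\R v$. Then $|f''|\le1/9$, and $f'$ is orthogonal to $e$ and $v_j$. By \eqref{e:flat},
\[
\hat q_C(f,e)\le q_C(f',e)+\hat q_C(f'',e)\le|v|^2+\alpha^2+\mu/9\le2.21\alpha^2+\mu/9 .
\]
Taking the supremum proves the claim.

Given $R$, choose $\alpha$ with $3\alpha^2<1/R$. Lemma \ref{l:short} applies to $C$ and $D=RB$, and the same $\eps$ works for all translates of $D$. Together with \eqref{e:mono}, this gives
\[
L_K(x,y)\subseteq L_C(x,y)\subseteq L_{RB}(x,y)\qquad(|x-y|<\eps).
\]
The statement for general $r$ follows by scaling.

Consequently, a set is locally $r$-convex for all $r$ if each of its points has a neighborhood that meets it in a Euclidean strongly convex set. This covers Euclidean balls. It also covers solid paraboloids, since their principal curvatures are bounded away from zero on bounded sets; compare \cite[Theorem 1.2]{WR}.
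\end{proof}

\begin{proof}[Proof of Theorem \ref{t:char}]
The implication (i) $\Rightarrow$ (ii) is trivial. Lemma \ref{l:gen} gives (iii) $\Rightarrow$ (iv), and Proposition \ref{p:suff} gives (iv) $\Rightarrow$ (i). We assume that (iii) fails and construct a perturbation of $K$ that violates (ii).

Let $\mathcal P$ be the compact set of orthonormal pairs $(f,\xi)$. The set
\[
\mathcal O=\{(f,\xi)\in\mathcal P:\ \hat q(f,H(f)\xi)<q(f,H(f)\xi)\}
\]
is non-empty, open in $\mathcal P$, and invariant under $\xi\mapsto-\xi$. Fix $(f_0,\xi_0)\in\mathcal O$ and bounds $0<a<b$ for the radii of curvature of $K$. For $f_\pm=(a/b)f_0\pm\sqrt{1-a^2/b^2}\,\xi_0$, Lemma \ref{l:long} gives
\begin{equation}\label{e:inlens}
k(f_0)\in L_K(k(f_+),k(f_-)).
\end{equation}

\textsf{Claim.} There is a function $\varphi$, positively homogeneous of degree one and smooth off the origin, such that
\[
\varphi(f_\pm)<0<\varphi(f_0),\qquad D^2\varphi(f)(\xi,\xi)>0\quad\text{for }(f,\xi)\in\mathcal P\setminus\mathcal O .
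\]

For $0\le\theta<1$ put $\chi_\theta(f)=(|f|^2-(1-\theta^2)\ip f{\xi_0}^2)^{1/2}$. For $f\in S$ near $f_0$, the form $D^2\chi_0(f)$ is positive semidefinite, and its kernel is spanned by $f$ and $\xi_0$. The unit vectors in this kernel that are orthogonal to $f$ are close to $\pm\xi_0$. So there is a closed cap $V\subseteq S$ about $f_0$, containing none of $f_\pm$ and $\pm\xi_0$, such that $D^2\chi_0(f)(\xi,\xi)>0$ on the compact set
\[
\mathcal T=\{(f,\xi)\in\mathcal P\setminus\mathcal O:f\in V\}.
\]
Take a smooth function $\beta$ on $S$ with support in $V$ and $\beta(f_0)=1$, and extend it homogeneously of degree one. Choose $N>0$ such that $D^2(\beta+N\chi_0)(f)(\xi,\xi)>0$ on $\mathcal T$, and put
\[
\varphi=\beta+N\chi_\theta-(N+\tfrac12)\ip{f_0}\cdot .
\]
For small $\theta>0$, the required positivity persists on $\mathcal T$. It also holds for $f\notin V$, since $\chi_\theta$ is the support function of an ellipsoid. Finally, $\varphi(f_0)=1/2$, and $\varphi(f_\pm)\to-a/(2b)$ as $\theta\to0$. This proves the claim.

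For small $t>0$, the function $h-t\varphi$ is the support function of a regular body $D$. Let $(f,\xi)\in\mathcal P$ and $e=H(f)\xi$. By \eqref{e:max},
\[
q_D(f,e)\ge q(f,e)+t\,D^2\varphi(f)(\xi,\xi).
\]
Where the last term is positive, the right-hand side exceeds $\hat q(f,e)$. The remaining pairs form a compact subset of $\mathcal O$, on which the lower semicontinuous function $q(f,e)-\hat q(f,e)$ has a positive lower bound. Hence $q_D>\hat q$ on all orthonormal pairs if $t$ is small. By Lemma \ref{l:short}, $D$ is locally $1$-convex.

Since $\varphi(f_0)>0$, we have $k(f_0)\notin D$. On the other hand, $\ip f{k(f_+)}\le h(f)-t\varphi(f)$ for all $f\in S$ if $t$ is small. Near $f_+$ this follows from $\varphi<0$. Elsewhere $h(f)-\ip f{k(f_+)}$ has a positive lower bound, as $K$ is smooth. So $k(f_+)\in D$, and likewise $k(f_-)\in D$. By \eqref{e:inlens}, $D$ is not $1$-convex.
\end{proof}

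For Theorem \ref{t:lp} we cut a lens with a translate of $K$, but remove only a part of what lies outside that translate. The link between summands and the topology of such differences is due to Karasev and to Holmsen and Karasev \cite[Lemma 2.1, Theorem 6.2]{HK}.

\begin{lemma}\label{l:cut}
Let $K$ be smooth and strictly convex, and let $f_0,f_1$ be linearly independent. Put $f_t=(1-t)f_0+tf_1$ and $L=L_K(k(f_0),k(f_1))$. If $k(f_s)\in L$ and $k(f_t)\notin L$ for some $s,t\in(0,1)$, then there is a compact convex set which is locally $1$-convex but not $1$-convex.
\end{lemma}

\begin{proof}
Put $x=k(f_0)$ and $y=k(f_1)$. By symmetry we may assume $s<t$. If $f$ lies outside the convex cone spanned by $f_0$ and $f_1$, there is $w$ with $\ip{f_0}w<0$, $\ip{f_1}w<0$ and $\ip fw>0$. For small $\eps>0$, the translate $K-\eps w$ contains $x$ and $y$, but not $k(f)$. So $L\cap\partial K$ lies on the simple arc $\{k(f_\tau):0\le\tau\le1\}$.

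Since $k(f_t)\notin L$, the set $L\cap\partial K$ splits into two disjoint compact parts, with $\tau<t$ and $\tau>t$, respectively. Let $U$ be an open neighborhood of the first whose closure misses the second. As $L\subseteq K$, the compact set $L\cap\partial U$ lies in the interior of $K$. Choose $w$ with $\ip{f_0}w<0<\ip{f_s}w$. For small $\eps>0$, the translate $K'=K-\eps w$ contains $x$ and $L\cap\partial U$ in its interior, but it does not contain $k(f_s)$. Put
\[
\Omega=(L\cap K')\cup(L\setminus U).
\]
This compact set contains $x$ and $y$ but not $k(f_s)$, so it is not $1$-convex. It coincides with $L\cap K'$ in $U$, and with $L$ near each of its other points. So it is locally $1$-convex.

The segment from a point of $L\setminus U$ to $x$ stays in $L\setminus U$ until it first meets $\partial U$, and it stays in $L\cap K'$ from there on. Thus $\Omega$ is connected, and it is convex by the theorem of Tietze and Nakajima.
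\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lp}]
For $p\in\{1,\infty\}$, the ball $K$ is a polytope. Near a point $2z$ with $z\in K$, the set $2K$ coincides with $z+K$, so $2K$ is an example.

Let $1<p<\infty$, with conjugate exponent $p'$. We verify the hypothesis of Lemma \ref{l:cut}, whose notation we keep. Put $\Phi(x)=\frac1p\sum_i|x_i|^p$, so that $\nabla\Phi(k(f))=f/\|f\|_{p'}$. For $e\perp f$ let
\[
Q(f,e)=(p-1)\|f\|_{p'}^{1/(p-1)}\sum_{i:\,e_i\ne0}|f_i|^{(p-2)/(p-1)}e_i^2\ \in[0,\infty],
\]
where, in this formula, the index $i$ refers to coordinates. Suppose that $p>2$, or that $e$ and $f$ have no common zero coordinate. Then, for every $u\in\R^n$,
\[
\lim_{\eps\to0}\ \eps^{-2}\|f\|_{p'}\big(\Phi(k(f)+\eps e+\eps^2u)-\Phi(k(f))\big)=\ip fu+\tfrac12Q(f,e).
\]
This formula applies to all pairs $(f,e)$ used below. It shows that $k(f_t)\notin L$ whenever $e$ is orthogonal to $f_0$ and $f_1$ and
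\begin{equation}\label{e:bad}
Q(f_t,e)>(1-t)Q(f_0,e)+tQ(f_1,e).
\end{equation}
Indeed, we can then choose $u$ so that the limit is negative for $f_0$ and $f_1$ but positive for $f_t$.

\smallskip
\textsf{Case $p<2$.} Let $g=(1,\dots,1)$, $v=(1,-1,0,\dots,0)$ and $e=(1,1,-2,0,\dots,0)$. Take $f_0=g-Nv$ and $f_1=g+Nv$ with $N>1$. These two vectors have no zero coordinate, while $Q(g+v,e)=\infty$. So \eqref{e:bad} holds for $f_t=g+v$.

The function $\Phi-\frac{p-1}2|\cdot|^2$ is convex on $K$, and $|\nabla\Phi|\le\sqrt n$ there. Hence the second inclusion in \eqref{e:pinch} holds at every $f\in S$ with $b=\sqrt n/(p-1)$. The first holds at $g/|g|$ for all small $a$, since $\partial K$ is of class $C^2$ near $k(g)$. For large $N$, Lemma \ref{l:long} applies to $f_0/|f_0|$ and $f_1/|f_1|$ with $a=b\sqrt{n/(n+2N^2)}$. It gives $k(f_{1/2})=k(g)\in L$.

\smallskip
\textsf{Case $p>2$.} Let $g_\tau=(1,\tau,\tau,0,\dots,0)$ and $e=(0,1,-1,0,\dots,0)$. The function $\tau\mapsto Q(g_\tau,e)$ is continuous and vanishes at $0$, and $Q(g_\tau,e)/\tau\to\infty$ as $\tau\downarrow0$. Fix $\tau\in(0,1)$ with $Q(g_\tau,e)>\tau Q(g_1,e)$. Then \eqref{e:bad} holds for $f_0=g_{-\sigma}$, $f_1=g_1$ and $f_t=g_\tau$, provided $\sigma>0$ is small.

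It remains to prove that $k(g_0)=(1,0,\dots,0)$ lies in $L$. Let $k(f_0)+w$ and $k(f_1)+w$ belong to $K$. Then $\ip{f_0}w\le0$ and $\ip{f_1}w\le0$, so $w_1\le0$. Suppose first that $w_2+w_3\ge0$, and consider
\[
\Delta(\alpha,\beta)=\Phi\big((\alpha,\beta,\beta,0,\dots,0)+w\big)-\Phi(\alpha,\beta,\beta,0,\dots,0).
\]
With $\phi(\beta)=|\beta|^{p-2}\beta$, we have $\partial_\alpha\Delta=\phi(\alpha+w_1)-\phi(\alpha)\le0$. For $\beta\ge0$,
\[
\partial_\beta\Delta\ge\phi(\beta+w_2)+\phi(\beta-w_2)-2\phi(\beta)=\int_0^{|w_2|}\big(\phi'(\beta+\nu)-\phi'(\beta-\nu)\big)\,d\nu\ge0 .
\]
Now $k(f_1)=(\alpha,\beta,\beta,0,\dots,0)$ for some $\alpha<1$ and $\beta>0$. Hence $\Delta(1,0)\le\Delta(\alpha,\beta)\le0$, which means $k(g_0)+w\in K$. If $w_2+w_3\le0$, we reverse the signs of the second and third coordinates and use $k(f_0)$ instead. Thus $k(g_0)\in L$, and Lemma \ref{l:cut} completes the proof.
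\end{proof}

\end{document}
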